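\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sE}{\mathsf E}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}
\newcommand{\sV}{\mathsf V}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
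\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Dimension-Free, Spectral, and Multilevel Criteria\\
for Subspace Correction with Many Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed finite-dimensional space, exact additive subspace correction is
known to be robust in several independent penalty weights if and only if it
decomposes every joint kernel of the penalties.  This paper strengthens that
characterization in three ways.  First, the worst stable-decomposition constant
over all weights lies between $\Gamma$ and $\rho\Gamma$, where $\Gamma$ is the
worst parameter-free constant on a joint kernel and $\rho$ is an inf-sup ratio.
Both bounds are attained, and neither contains the dimension or the number of
penalties.  For inf-sup stable penalties this is a necessary and sufficient
condition for mesh-uniformity.  Second, whether or not the kernels are
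decomposed, finitely many ranks give the order of every preconditioned
eigenvalue at every parameter value, and explicit pencils give the leading
coefficients.  Third, the characterization extends to inexact local solves,
multiplicative sweeps, and V-cycles with corrected transfer.  As an application,
a planar Scott--Vogelius W-cycle with sufficient smoothing and a sufficiently
resolved partition converges uniformly in the mesh size, the number of levels,
the weights, and the number of weights.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Augmenting several constraints, or one constraint with different strengths in
different regions, leads to matrices
$A(\bt)=A_0+\sum_{j=1}^m\tau_jK_j^\top K_j$ whose weights are unrelated to one
another.  When the weights in a set $J$ become large, the vectors of low energy
approach the joint kernel $\N_J=\bigcap_{j\in J}\ker K_j$.  Let $\N_J^\loc$ be
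the sum of the intersections of the correction spaces with $\N_J$.
Bhattacharjee~\cite[Thm.~7]{B} proved that exact additive correction has bounded
condition number on $[0,\infty)^m$ if and only if
\begin{equation}
 \N_J^\loc=\N_J\qquad\text{for all }J\subseteq\{1,\ldots,m\}.
 \label{eq:kernel}
\end{equation}

That theorem decides whether one supremum is finite on one mesh.  It does not
decide whether the supremum stays bounded as the mesh is refined or as penalties
are added.  When \eqref{eq:kernel} fails, the accompanying rate
theorem~\cite[Thm.~8]{B} follows only the smallest eigenvalue, and only along
rays on which all large weights are equal.  Mesh-uniformity, inexact solves,
multilevel composition, and general regional partitions are left open
in~\cite{B}.  We address each of these questions.

\paragraph{Contributions} We prove four results.
\begin{enumerate}
 \item The worst stable-decomposition constant on the orthant lies in
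 $[\Gamma,\rho\Gamma]$, for exact or inexact local solves
 (Theorem~\ref{thm:main}).  If $\rho$ and the overlap are bounded, a family of
 problems is therefore uniformly robust exactly when $\Gamma$ is bounded, even
 if $m$ grows with the mesh.  The estimate is sharp.
 \item Every preconditioned eigenvalue is comparable, on the whole orthant, to
 a ratio of two of the numbers $1,1+\tau_1,\ldots,1+\tau_m$.  The multiplicities
 are second differences of $\dim(\N_J\cap\N_I^\loc)$
 (Theorem~\ref{thm:spectrum}).  Theorem~\ref{thm:coefficients} gives the leading
 coefficients in every limiting regime, including the coefficient of the
 condition number that is only bracketed in~\cite{B}.
 \item Kernel conditions also characterize the robustness of multiplicative
 sweeps and of V-cycles with rediscretized operators and parameter-dependent
 transfer (Proposition~\ref{prop:sweep} and Theorem~\ref{thm:cycle}).
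 \item For planar Scott--Vogelius elements with one weight per coarse cell, the
 macro-star V-cycle satisfies these conditions.  With enough smoothing and a
 coarsest level a fixed number of refinements finer than the partition, the
 W-cycle contracts at a rate independent of all problem parameters
 (Theorem~\ref{thm:sv}).
\end{enumerate}
Theorems~\ref{thm:main} and~\ref{thm:spectrum} each contain the
characterization \eqref{eq:kernel} as a special case.

\section{Related work}\label{sec:related}

The closest work is~\cite{B}.  We take from it the idea of ordering the weights,
writing the operator as a combination of nested partial sums, and using a right
inverse that respects the resulting chain of kernels.  Its computable
bound~\cite[Cor.~13]{B} is one-sided and depends on a choice of $m!$ right
inverses.  We choose right inverses of least norm.  Their existence is a
finite-dimensional case of interpolation in nest algebras, due to
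Arveson~\cite{Arveson} and, with the optimal constant, to Katsoulis, Moore, and
Trent~\cite{KMT}.  Lemma~\ref{lem:nest} is thus not new, although we include a
proof.

For one penalty, Sch\"oberl derived a robust bound from an inf-sup condition and
stable splittings of the space and of the kernel~\cite[Thm.~4.1]{Schoberl}; see
also~\cite[Prop.~2.1]{FMSW}.  For $m=1$ our upper bound is a sharp form of that
argument.  Multiplicative methods with one parameter were treated
in~\cite{LWXZ}, and Lee and Park~\cite{LP} recently obtained uniform multigrid
estimates for a sum of two singular operators with one relative weight.  The
variational formula for additive methods and the comparison of additive with
multiplicative methods are classical~\cite{Xu,GO}.

Graham and Hagger~\cite{GH} bounded the number of small eigenvalues of Schwarz
methods for diffusion with large jumps.  Eigenvalues of a single graded matrix
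are described by successive Schur complements~\cite{SZ,UB}.  Here the operator
and the preconditioner are graded by two different flags, and we combine the
grading argument with the classical basis adapted to two flags.

Corrected transfer goes back to~\cite{Schoberl}.  Farrell, Mitchell, Scott, and
Wechsung~\cite{FMSW} developed it, with macro-star relaxation, for
Scott--Vogelius elements and stated a W-cycle theorem for a constant penalty.
Dohrmann and Widlund~\cite{DW} allow subdomainwise material parameters in a
two-level method.  The evidence in~\cite{B} for the W-cycle with independent
weights is numerical.  Our proof borrows an energy-orthogonal splitting of the
kind used in~\cite{MP}, superapproximation~\cite{NS}, and the usual W-cycle
recursion~\cite{Hackbusch}.

\section{The operator family and its preconditioners}\label{sec:notation}

Spaces are real and, outside Section~\ref{sec:sv}, finite dimensional.  We write
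$[m]=\{1,\ldots,m\}$, $\norm v_H^2=v^\top Hv$ for $H\succeq0$, and
$\mathbf1_J\in\R^m$ for the indicator vector of $J$.  The relations $\lesssim$
and $\asymp$ allow positive constants that do not depend on $\bt$; between
matrices they refer to the L\"owner order.

\paragraph{Operators}
Let $V\ne\{0\}$, let $I_i:V_i\to V$ be linear for $1\le i\le s$, and put
$\W=\bigoplus_iV_i$.  We assume that $\I(v_i)_i=\sum_iI_iv_i$ maps $\W$ onto
$V$.  For $\bt\in[0,\infty)^m$ set
\begin{equation}
 A(\bt)=A_0+\sum_j\tau_jA_j,\qquad
 \D(\bt)=\D_0+\sum_j\tau_j\D_j,\qquad
 P(\bt)^{-1}=\I\D(\bt)^{-1}\I^\top .
 \label{eq:family}
\end{equation}
Here $A_0,\D_0\succ0$, $A_j=K_j^\top K_j$, $\D_j\succeq0$, and each $\D_\ell$ is
block diagonal.  The local solves are \emph{exact} if the $I_i$ are injective
and the blocks of $\D_\ell$ are $I_i^\top A_\ell I_i$.  Exactness is assumed
only where stated.  The normal equations give the standard identity
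\begin{equation}
 \norm v_{P}^2=\min\{\norm w_{\D}^2:\I w=v\}.
 \label{eq:min}
\end{equation}
Put $C_{\rm sd}(\bt)=\lambda_{\min}(P^{-1}A)^{-1}$,
$C_{\rm ov}(\bt)=\lambda_{\max}(P^{-1}A)$, and
$\kappa(\bt)=C_{\rm sd}C_{\rm ov}$.  We call $P$ \emph{robust} if $P\asymp A$.
For exact solves $1\le C_{\rm ov}\le s$, so robustness is then the same as
boundedness of $\kappa$.

\paragraph{Kernels and level sets}
For $J\subseteq[m]$, including $J=\varnothing$, let
\[
 A_J=\sum_{j\in J}A_j,\quad \D_J=\sum_{j\in J}\D_j,\quad
 \N_J=\ker A_J,\quad \W_J=\ker\D_J,\quad \N_J^\loc=\I\W_J .
\]
For exact solves $\N_J^\loc=\sum_i(I_iV_i\cap\N_J)$, as in the introduction.
The sets $J(t)=\{j:\tau_j>t\}$ form a finite decreasing chain ending at
$\varnothing$, and the telescoping identities of~\cite{B} take the form
\begin{equation}
 A(\bt)=A_0+\int_0^\infty A_{J(t)}\,dt,\qquad
 \D(\bt)=\D_0+\int_0^\infty\D_{J(t)}\,dt .
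 \label{eq:layers}
\end{equation}

\section{A dimension-free characterization}\label{sec:main}

Let $\Gamma_J$ be the least constant such that every $v\in\N_J$ equals $\I w$
for some $w\in\W_J$ with $\norm w_{\D_0}^2\le\Gamma_J\norm v_{A_0}^2$.  It is
infinite exactly when $\N_J\not\subseteq\N_J^\loc$.  For exact solves it is the
ordinary stable-decomposition constant of $A_0$ on $\N_J$ with subspaces
$I_iV_i\cap\N_J$.  Let $\alpha_J$ be the smallest positive eigenvalue of
$A_0^{-1}A_J$, with $\alpha_J=\infty$ if $A_J=0$, and let
$\Lambda_J=\lambda_{\max}(\D_0^{-1}\D_J)$.  Define
\[
 \Gamma=\max_{J\subseteq[m]}\Gamma_J,\qquad
 \rho=\max\Bigl\{1,\max_{J\subseteq[m]}\frac{\Lambda_J}{\alpha_J}\Bigr\},
\]
and let $q\le\infty$ be the least constant with
$\I^\top A_\ell\I\preceq q\D_\ell$ for $0\le\ell\le m$.  None of these numbers
involves $\bt$.

If the successive pieces of a chain of kernels are lifted separately, the
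triangle inequality loses a factor equal to the length of the chain.  The
following lemma avoids any loss.

\begin{lemma}[Contractive filtered right inverse~\cite{Arveson,KMT}]
\label{lem:nest}
Let $\I:\W\to V$ be a linear map of Euclidean spaces, and let
$N_1\subseteq\cdots\subseteq N_r=V$ and $W_1\subseteq\cdots\subseteq W_r=\W$ be
subspaces.  Suppose that each $v\in N_k$ equals $\I w$ for some $w\in W_k$ with
$|w|\le|v|$.  Then there is a linear $R:V\to\W$ with $\I R=I$, $\norm R\le1$,
and $RN_k\subseteq W_k$ for all $k$.
\end{lemma}

\begin{proof}
Let $\Pi_k$ and $Q_k$ be the orthogonal projectors onto $N_k$ and $W_k$, with
$\Pi_0=Q_0=0$.  Put $\Pi_k'=\Pi_k-\Pi_{k-1}$ and $Q_k'=Q_k-Q_{k-1}$.  If $w$
lifts $v=\Pi_kf$ as in the hypothesis, then
$|v|^2=(Q_k\I^*f,w)\le|Q_k\I^*f|\,|v|$.  Hence
$S_k=(\I Q_k\I^*-\Pi_k)^{1/2}$ exists, $S_0=0$, and
\[
 |S_{k-1}f|^2+|Q_k'\I^*f|^2=|S_kf|^2+|\Pi_k'f|^2\qquad(f\in V).
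\]
The map $(S_{k-1}f,Q_k'\I^*f)\mapsto(S_kf,\Pi_k'f)$ is therefore a well-defined
isometry.  Extend it by zero on the orthogonal complement of its domain to a
contraction $C_k:V\oplus Q_k'\W\to V\oplus\Pi_k'V$.

For $w\in\W$ put $x_0=0$, $(x_k,y_k)=C_k(x_{k-1},Q_k'w)$, and $Xw=\sum_ky_k$.
Summing $|x_k|^2+|y_k|^2\le|x_{k-1}|^2+|Q_k'w|^2$ gives $|Xw|\le|w|$.  If
$w=\I^*f$, induction gives $x_k=S_kf$ and $y_k=\Pi_k'f$, so $X\I^*=I$.  If
$w\perp W_k$, then $y_1=\cdots=y_k=0$, so $Xw\perp N_k$.  Thus $R=X^*$ has the
three required properties.
\end{proof}

\begin{theorem}[Dimension-free characterization]\label{thm:main}
For every family \eqref{eq:family},
\begin{equation}
 \Gamma\le\sup_{\bt}C_{\rm sd}(\bt)\le\rho\,\Gamma,
 \qquad \sup_{\bt}C_{\rm ov}(\bt)=q .
 \label{eq:main}
\end{equation}
For exact solves, $\Gamma\le\sup_{\bt}\kappa(\bt)\le q\rho\Gamma$.
\end{theorem}

\begin{proof}
Suppose that $C=\sup C_{\rm sd}$ is finite, and let $v\in\N_J$.  At
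$\bt=t\mathbf1_J$, \eqref{eq:min} gives $w_t$ with $\I w_t=v$ and
$\norm{w_t}_{\D_0}^2+t\norm{w_t}_{\D_J}^2\le C\norm v_{A_0}^2$.  Any limit point
of $w_t$ as $t\to\infty$ belongs to $\W_J$ and shows that $\Gamma_J\le C$.

Suppose next that $\Gamma<\infty$, and fix $\bt$.  Apply Lemma~\ref{lem:nest} to
the chains $\N_{J(t)}$ and $\W_{J(t)}$, with the norms
$\Gamma^{1/2}\norm\cdot_{A_0}$ and $\norm\cdot_{\D_0}$.  We obtain a right
inverse $R$ with $\norm{Rv}_{\D_0}^2\le\Gamma\norm v_{A_0}^2$ and
$R\N_{J(t)}\subseteq\W_{J(t)}$.  For $J=J(t)$ let $v_J$ be the component of $v$
that is $A_0$-orthogonal to $\N_J$.  Then
\[
 \norm{Rv}_{\D_J}^2=\norm{Rv_J}_{\D_J}^2
 \le\Lambda_J\Gamma\norm{v_J}_{A_0}^2\le\rho\Gamma\norm v_{A_J}^2 .
\]
Integration in \eqref{eq:layers} gives
$\norm{Rv}_{\D(\bt)}^2\le\rho\Gamma\norm v_{A(\bt)}^2$, which is the upper
bound.

By \eqref{eq:min}, $C_{\rm ov}(\bt)$ is the least $c$ with
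$\I^\top A(\bt)\I\preceq c\D(\bt)$.  Summing the component inequalities gives
$C_{\rm ov}\le q$.  Conversely, they are recovered by taking $\bt=0$, and by
taking $\bt=t\mathbf1_{\{j\}}$, dividing by $t$, and letting $t\to\infty$.  The
last assertion uses $C_{\rm ov}\ge1$.
\end{proof}

\begin{corollary}[Inexact solves and mesh-uniformity]\label{cor:uniform}
The preconditioner \eqref{eq:family} is robust if and only if \eqref{eq:kernel}
holds.  In any collection of problems on which $\rho$ is bounded, the constants
$C_{\rm sd}$ and $C_{\rm ov}$ are bounded over all problems and all weights if
and only if $\Gamma$ and $q$ are bounded.  No bound on $\dim V$, $s$, or $m$ is
needed.
\end{corollary}

\begin{proof}
Finiteness of $\Gamma$ means that $\N_J\subseteq\N_J^\loc$ for all $J$.
Finiteness of $q$ means that $\I\W_{\{j\}}\subseteq\N_{\{j\}}$ for all $j$,
which is equivalent to $\N_J^\loc\subseteq\N_J$ for all $J$.  Now use
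\eqref{eq:main}.
\end{proof}

Boundedness of $\rho$ is an inf-sup hypothesis.  For exact solves
$\Lambda_J\le\lambda_{\max}(A_0^{-1}A_J)$.  Suppose that the matrix $K$ obtained
by stacking all $K_j$ has full row rank.  The positive eigenvalues of
$A_0^{-1}A_J$ are then those of a principal submatrix of $KA_0^{-1}K^\top$, so
$\rho$ is at most the condition number of this one Schur complement, however the
rows are grouped into penalties.

\begin{example}[Sharpness]\label{ex:sharp}
Take $V=\R^2$, $m=1$, exact solves on the coordinate axes, and
\[
 A_0=\begin{bmatrix}1&1-a\\1-a&1\end{bmatrix},\qquad
 A_1=\begin{bmatrix}1&1-b\\1-b&1\end{bmatrix},\qquad 0<b\le a\le1 .
\]
Then $\D_0=\D_1=I$, $\Gamma=1/a$, and $\rho=a/b$.  Moreover,
$C_{\rm sd}(\tau)=(1+\tau)/(a+\tau b)$ has supremum $1/b=\rho\Gamma$.  The upper
bound in \eqref{eq:main} is thus attained for every pair $\Gamma,\rho\ge1$.  The
lower bound is attained whenever $\rho=1$.
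\end{example}

\section{The whole spectrum}\label{sec:spectrum}

We now fix the discretization and describe what happens when \eqref{eq:kernel}
is not assumed.

\subsection{Kernel profiles}

Let $F=(F_J)_{J\subseteq[m]}$ be subspaces of a Euclidean space $X$, with
$F_\varnothing=X$ and $F_J\subseteq F_I$ for $I\subseteq J$.  A positive
definite family $H(\bt)$, not necessarily affine, \emph{has profile} $F$ if
\begin{equation}
 \norm x_{H(\bt)}^2\asymp|x|^2+\int_0^\infty\dist(x,F_{J(t)})^2\,dt .
 \label{eq:profile}
\end{equation}
The choice of Euclidean norm is immaterial.  The profile is unique, because
$F_J$ consists of the vectors whose energy stays bounded on the ray
$t\mathbf1_J$.

\begin{lemma}[Rules for profiles]\label{lem:rules}
Let $H$, $H'$, and $H_i$ have profiles $F$, $F'$, and $F^i$, and let $T$ and
$T_i$ be linear maps independent of $\bt$.
\begin{enumerate}
 \item[(a)] $A$ has profile $(\N_J)$ and $\D$ has profile $(\W_J)$.
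 \item[(b)] If $\bigcap_i\ker T_i=\{0\}$, the finite sum
 $\sum_iT_i^\top H_iT_i$ has profile $(\bigcap_iT_i^{-1}F^i_J)$.
 \item[(c)] $\norm{Tx}_{H'}\lesssim\norm x_H$ if and only if
 $TF_J\subseteq F'_J$ for all $J$.
 \item[(d)] If $T$ is onto, the form $y\mapsto\min_{Tx=y}\norm x_H^2$ has
 profile $(TF_J)$.
\end{enumerate}
In particular, $P$ has profile $(\N_J^\loc)$.
\end{lemma}

\begin{proof}
A semidefinite form is comparable to the squared distance from its kernel, and
there are finitely many sets $J$.  This proves (b) and, with \eqref{eq:layers},
also (a).  If $TF_J\subseteq F_J'$, then
$\dist(Tx,F'_J)\le\norm T\dist(x,F_J)$.  This proves sufficiency in (c) and the
lower bound in (d).  Necessity in (c) follows by restricting to the ray
$t\mathbf1_J$.  Finally, the finitely many maps $T:F_J\to TF_J$ have right
inverses with a common bound $c$.  Lemma~\ref{lem:nest} gives, for each $\bt$, a
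right inverse $R$ of $T$ with $\norm R\le c$ and
$R\,TF_{J(t)}\subseteq F_{J(t)}$.  Hence
$\dist(Ry,F_{J(t)})\le c\dist(y,TF_{J(t)})$, which gives the upper bound in (d).
\end{proof}

\subsection{The order of every eigenvalue}

\begin{lemma}[Two flags; classical]\label{lem:flags}
Let $V=N_0\supseteq\cdots\supseteq N_r=\{0\}$ and
$V=L_0\supseteq\cdots\supseteq L_r=\{0\}$.  For $1\le a,b\le r$ choose any
$X_{ab}$ with
\begin{equation}
 N_{a-1}\cap L_{b-1}=X_{ab}\oplus
 \bigl((N_a\cap L_{b-1})+(N_{a-1}\cap L_b)\bigr).
 \label{eq:blocks}
\end{equation}
Then $N_a\cap L_b=\bigoplus_{a'>a,\,b'>b}X_{a'b'}$ for $0\le a,b\le r$.  With
$n_{ab}=\dim(N_a\cap L_b)$,
\begin{equation}
 d_{ab}:=\dim X_{ab}=n_{a-1,b-1}-n_{a,b-1}-n_{a-1,b}+n_{ab}.
 \label{eq:multiplicity}
\end{equation}
\end{lemma}

\begin{proof}
The two spaces added in \eqref{eq:blocks} meet in $N_a\cap L_b$, which gives
\eqref{eq:multiplicity}.  By downward induction on $a+b$, the stated blocks span
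$N_a\cap L_b$.  Their dimensions telescope to $n_{ab}$, so the sum is direct.
\end{proof}

\begin{theorem}[Spectral law on the orthant]\label{thm:spectrum}
Order the weights as $\tau_{\pi_1}\ge\cdots\ge\tau_{\pi_m}$, and put
$J_k=\{\pi_1,\ldots,\pi_k\}$, $\sigma_k=1+\tau_{\pi_k}$, and $\sigma_{m+1}=1$.
Define $d_{ab}$ by \eqref{eq:multiplicity} with $r=m+1$, $N_k=\N_{J_k}$, and
$L_k=\N_{J_k}^\loc$ for $0\le k\le m$.  Let $\mu_1(\bt)\le\mu_2(\bt)\le\cdots$
list the ratios $\sigma_a/\sigma_b$, each repeated $d_{ab}$ times.  Then the
increasingly ordered eigenvalues satisfy
\[
 \lambda_i\bigl(P(\bt)^{-1}A(\bt)\bigr)\asymp\mu_i(\bt)
 \qquad(1\le i\le\dim V,\ \bt\in[0,\infty)^m).
\]
The same holds for any preconditioner that has a profile, with that profile in
place of $(\N_J^\loc)$.
\end{theorem}

\begin{proof}
It suffices to treat one of the finitely many permutations.  Choose a Euclidean
norm in which the blocks $X_{ab}$ are mutually orthogonal, and write
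$v=\sum x_{ab}$.  The block $X_{ab}$ is orthogonal to $N_k$ for $k\ge a$ and is
contained in $N_k$ for $k<a$.  Also, $J(t)=J_k$ with $k\ge a$ exactly when
$t<\sigma_a-1$.  The same statements hold for $L_k$ with $b$ in place of $a$.
Thus \eqref{eq:profile} gives
\[
 \norm v_A^2\asymp\sum_{a,b}\sigma_a|x_{ab}|^2,\qquad
 \norm v_P^2\asymp\sum_{a,b}\sigma_b|x_{ab}|^2 .
\]
The Courant--Fischer theorem finishes the proof.
\end{proof}

\begin{corollary}[Growth of the condition number]\label{cor:growth}
For exact solves,
\[
 \kappa(\bt)\asymp1+\max\Bigl\{
 \frac{1+\min_{i\in I}\tau_i}{1+\max_{j\notin J}\tau_j}:\
 \varnothing\ne I\subseteq J\subseteq[m],\ \N_J\not\subseteq\N_I^\loc\Bigr\},
\]
where a maximum over the empty set is zero.
\end{corollary}

\begin{proof}
Here $1\le\kappa\asymp C_{\rm sd}$.  A fixed $v\in\N_J\setminus\N_I^\loc$ has
$\norm v_A^2\lesssim1+\max_{j\notin J}\tau_j$ and, by \eqref{eq:profile},
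$\norm v_P^2\gtrsim1+\min_{i\in I}\tau_i$.  This proves the lower bound.  If
$d_{ab}>0$ and $b<a$, then $N_{a-1}\not\subseteq L_b$, so $\sigma_b/\sigma_a$ is
the term with $I=J_b$ and $J=J_{a-1}$.  If $b\ge a$, then
$\sigma_b/\sigma_a\le1$.  Theorem~\ref{thm:spectrum} gives the upper bound.
\end{proof}

For example, the three-strip computation in~\cite{B} finds a one-dimensional
deficiency at $J=\{2\}$ and none elsewhere.  If those floating-point ranks are
exact, one eigenvalue has order
$\min\{1,(1+\max(\tau_1,\tau_3))/(1+\tau_2)\}$ and all the others have order
one.

\subsection{Leading coefficients}

Consider a sequence of parameter vectors.  After passing to a subsequence, every
$\tau_j$ and every ratio of two unbounded weights converges in $[0,\infty]$.  We
can then partition $[m]$ into groups $\mathcal G_1,\ldots,\mathcal G_r$, the
last possibly empty, and choose scales $t_k$ such that
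\begin{equation}
 t_r=1,\qquad t_{k+1}/t_k\to0,\qquad
 \tau_j/t_k\to c_j<\infty\quad(j\in\mathcal G_k),
 \label{eq:regime}
\end{equation}
with $c_j>0$ for $k<r$.  Put $H_k=\sum_{j\in\mathcal G_k}c_jA_j$ and
$E_k=\sum_{j\in\mathcal G_k}c_j\D_j$, adding $A_0$ and $\D_0$ respectively when
$k=r$.  In this subsection the flags are
\[
 N_k=\bigcap_{i\le k}\ker H_i,\qquad W_k=\bigcap_{i\le k}\ker E_i,\qquad
 L_k=\I W_k .
\]
On $L_{b-1}$ define the semidefinite form
$\norm y_{G_b}^2=\min\{\norm w_{E_b}^2:w\in W_{b-1},\ \I w=y\}$.  Its kernel is
$L_b$.

\begin{theorem}[First-order asymptotics of the spectrum]
\label{thm:coefficients}
The blocks in \eqref{eq:blocks} can be chosen so that $X_{ab}$ is
$H_a$-orthogonal to $N_{a-1}\cap L_b$ and $G_b$-orthogonal to $N_a\cap L_{b-1}$.
For such a choice, list the numbers $(t_a/t_b)\lambda$, where $1\le a,b\le r$
and $\lambda$ runs through the eigenvalues of the positive definite pencil
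$(H_a,G_b)$ on $X_{ab}$.  Under \eqref{eq:regime}, the $i$th smallest eigenvalue
of $P^{-1}A$ is $1+o(1)$ times the $i$th smallest number in this list.
\end{theorem}

\begin{proof}
Start from a basis of any complement in \eqref{eq:blocks}.  From each basis
vector subtract an $H_a$-best approximation in $N_{a-1}\cap L_b$ and a
$G_b$-best approximation in $N_a\cap L_{b-1}$.  The first correction lies in
$\ker G_b$ and the second in $\ker H_a$, so both orthogonality conditions hold
afterwards.  The corrected vectors still form a basis of a complement.

Write $\sim$ when the ratio of two forms tends to one uniformly on nonzero
vectors.  Since $A_0\succ0$, \eqref{eq:regime} gives $A\sim\sum_at_aH_a$.  Fix
complements of $N_a$ in $N_{a-1}$ and write $v=\sum_ax_a$ accordingly.  The form
$H_a$ is definite on the $a$th complement and vanishes on the later ones.
Therefore
\[
 t_a^{1/2}\bigl|\norm v_{H_a}-\norm{x_a}_{H_a}\bigr|
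 \le Ct_a^{1/2}\sum_{i<a}\norm{x_i}_{H_i}
 \le o(1)\Bigl(\sum_it_i\norm{x_i}_{H_i}^2\Bigr)^{1/2},
\]
and hence
\begin{equation}
 \norm v_A^2\sim\sum_at_a\norm{x_a}_{H_a}^2 .
 \label{eq:graded}
\end{equation}

Let $Y_b=\bigoplus_aX_{ab}$, so that $L_{b-1}=Y_b\oplus L_b$.  Then
$W_{b-1}=(W_{b-1}\cap\I^{-1}Y_b)+W_b$, and we may choose $Z_b$ with
$W_{b-1}=Z_b\oplus W_b$ and $\I Z_b\subseteq Y_b$.  The proof of
\eqref{eq:graded} gives $\norm{\sum z_b}_\D^2\sim\sum t_b\norm{z_b}_{E_b}^2$ for
$z_b\in Z_b$.  For $v=\sum y_b$ with $y_b\in Y_b$, the constraint in
\eqref{eq:min} separates into the equations $\I z_b=y_b$.  If
$w=z+w'\in Z_b\oplus W_b$ satisfies $\I w=y_b$, then
$\I w'\in Y_b\cap L_b=\{0\}$ and $\norm w_{E_b}=\norm z_{E_b}$.  The minimum
defining $\norm{y_b}_{G_b}$ is thus attained in $Z_b$, and
$\norm v_P^2\sim\sum_bt_b\norm{y_b}_{G_b}^2$.

Now write $v=\sum x_{ab}$, and take $x_a=\sum_bx_{ab}$ and $y_b=\sum_ax_{ab}$.
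For $b'>b$ we have $X_{ab'}\subseteq N_{a-1}\cap L_b$, and for $a'>a$ we have
$X_{a'b}\subseteq N_a\cap L_{b-1}$.  The orthogonality conditions remove all
cross terms:
\[
 \norm v_A^2\sim\sum_{a,b}t_a\norm{x_{ab}}_{H_a}^2,\qquad
 \norm v_P^2\sim\sum_{a,b}t_b\norm{x_{ab}}_{G_b}^2 .
\]
Apply the Courant--Fischer theorem.
\end{proof}

\begin{corollary}[The coefficient on a ray]\label{cor:ray}
Assume exact solves and $\N_J^\loc\ne\N_J$.  Let $\tau_j=t$ for $j\in J$, and
fix the other weights, so that $A=\bar A+tA_J$ and $\D=\bar\D+t\D_J$.  Let $q_J$
and $\bar q_J$ be the least constants with
$\norm{\I w}_{A_J}^2\le q_J\norm w_{\D_J}^2$ on $\W$ and
$\norm{\I w}_{\bar A}^2\le\bar q_J\norm w_{\bar\D}^2$ on $\W_J$.  Then
\[
 \lim_{t\to\infty}\frac{\kappa}{t}=\gamma_J\max\{q_J,\bar q_J\},\qquad
 \gamma_J=\max_{0\ne v\in\N_J}\ \min_{\I w=v}
 \frac{\norm w_{\D_J}^2}{\norm v_{\bar A}^2}.
\]
\end{corollary}

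\begin{proof}
Here $r=2$, $X_{12}=\{0\}$, and $X_{22}=\N_J^\loc$.  The largest eigenvalue on
$X_{22}$ is $\bar q_J$ if that block is nonzero.  The block $X_{11}$ is a
$G_1$-orthogonal complement of $\ker H_1$, so its largest eigenvalue is $q_J$.
The block $X_{21}$ is the $\bar A$-orthogonal complement of $\ker G_1$ in
$\N_J$, so its smallest eigenvalue is $1/\gamma_J$.
\end{proof}

The constant $\gamma_J$ is that of~\cite[Thm.~8]{B}, where the limit points of
$\kappa/t$ are confined to $[\gamma_J,s\gamma_J]$.

\section{Multiplicative and multilevel composition}\label{sec:composition}

\subsection{Multiplicative sweeps}

Let $D_i(\bt)$ be the blocks of $\D(\bt)$, and assume that
$I_i^\top A(\bt)I_i\preceq\omega D_i(\bt)$ with a fixed $\omega<2$.  One sweep
has error operator
\[
 E(\bt)=(I-I_sD_s^{-1}I_s^\top A)\cdots(I-I_1D_1^{-1}I_1^\top A).
\]
Let $T_\ell$ be the strictly lower block triangle of $\I^\top A_\ell\I$, and let
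$\delta$ be the least constant with
$|x^\top T_\ell y|\le\delta\norm x_{\D_\ell}\norm y_{\D_\ell}$ for
$0\le\ell\le m$.  This parameter-free strengthened Cauchy--Schwarz constant is
at most $\omega s$.

\begin{proposition}[Two-sided bound for a sweep]\label{prop:sweep}
We have
\[
 \frac{2-\omega}{4}\,\Gamma\le\sup_{\bt}\frac1{1-\norm{E(\bt)}_{A(\bt)}^2}
 \le\frac{(1+\delta)^2}{2-\omega}\,\rho\Gamma .
\]
In particular, the sweep contracts uniformly in $\bt$ if and only if
\eqref{eq:kernel} holds.
\end{proposition}

\begin{proof}
We use the classical comparison argument~\cite{Xu,GO}.  Split
$\I^\top A\I=T+\Delta+T^\top$ into its lower, diagonal, and upper block parts.
For an error $e$ put $f=Ae$.  Then $Ee=e-\I z$, where $(\D+T)z=\I^\top f$, and
\[
 d:=\norm e_A^2-\norm{Ee}_A^2=2z^\top\I^\top f-\norm{\I z}_A^2
 =z^\top(2\D-\Delta)z\ge(2-\omega)\norm z_\D^2 .
\]
The first formula for $d$ gives $d\le2\norm z_\D\norm f_{P^{-1}}$.  The
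Cauchy--Schwarz inequality in $\ell$ gives
$|x^\top Ty|\le\delta\norm x_\D\norm y_\D$, so
$\norm f_{P^{-1}}\le(1+\delta)\norm z_\D$.  Hence
\[
 \frac{2-\omega}{(1+\delta)^2}\norm f_{P^{-1}}^2\le d
 \le\frac4{2-\omega}\norm f_{P^{-1}}^2 .
\]
The minimum of $\norm{Ae}_{P^{-1}}^2$ over $\norm e_A=1$ is $1/C_{\rm sd}$.
Apply Theorem~\ref{thm:main}, noting that $q\le\omega s$.
\end{proof}

\subsection{Cycles with corrected transfer}

For $0\le l\le\bar l$, let $\sA_l(\bt)$ be a family of the form $A(\bt)$ on a
space $\sV_l$, with joint kernels $\N_{l,J}$.  No Galerkin relation between the
levels is assumed.  For $l\ge1$ we are given a fixed map
$p_l:\sV_{l-1}\to\sV_l$ and a fixed subspace $U_l\subseteq\sV_l$.  A
\emph{corrected transfer} is a linear map $\tilde p_l(\bt)$ such that
\begin{equation}
 \tilde p_lx\in p_lx+U_l,\qquad
 \norm{\tilde p_lx}_{\sA_l}\le\min_{u\in U_l}\norm{p_lx+u}_{\sA_l}
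 +\norm{p_lx}_{\sA_l(0)} .
 \label{eq:transfer}
\end{equation}
This covers native transfer ($U_l=\{0\}$) and energy minimization over
$p_lx+U_l$.  It also covers the variant used in~\cite{B}, whose local problem
has only the penalty terms on its right-hand side.  Indeed, that variant differs
from the minimizer by the $u\in U_l$ with $z^\top\sA_lu=z^\top\sA_l(0)p_lx$ for
all $z\in U_l$, and $\norm u_{\sA_l}\le\norm{p_lx}_{\sA_l(0)}$.

The smoother is $\sS_l=I-\sM_l^{-1}\sA_l$, where $\sM_l$ has a profile
$(F_{l,J})$; a multiple of any preconditioner \eqref{eq:family} is an example.
We assume that
\begin{equation}
 \sA_l\preceq\omega\sM_l\ \text{ with a fixed }\omega<1,\qquad
 U_l\cap\N_{l,J}\subseteq F_{l,J}\ \text{ for all }J .
 \label{eq:smoother}
\end{equation}
The second assumption is vacuous for native transfer and holds whenever an exact
solve on $U_l$ is part of an additive smoother.  With $\nu\ge1$ smoothing steps,
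the V-cycle is defined by $\sB_0=\sA_0^{-1}$ and
\[
 I-\sB_l\sA_l=\sS_l^\nu\bigl(I-\tilde p_l\sB_{l-1}\tilde p_l^\top\sA_l\bigr)
 \sS_l^\nu .
\]

\begin{theorem}[Characterization for V-cycles]\label{thm:cycle}
Assume \eqref{eq:transfer} and \eqref{eq:smoother}.  Then
$\sB_l^{-1}\asymp\sA_l$ on every level if and only if, for all $l\ge1$ and
$J\subseteq[m]$,
\begin{equation}
 p_l\N_{l-1,J}\subseteq\N_{l,J}+U_l,\qquad
 \N_{l,J}\subseteq F_{l,J}+p_l\N_{l-1,J}+U_l .
 \label{eq:cycle}
\end{equation}
\end{theorem}

\begin{proof}
By induction it suffices to prove the equivalence on level $l$ when
$\sB_{l-1}^{-1}\asymp\sA_{l-1}$.  Drop the index $l$ and write $c$ for $l-1$.
In the $\sA$ inner product, $\mathsf C=\tilde p\sB_c\tilde p^\top\sA$ is
self-adjoint and nonnegative, $\sS$ is self-adjoint with spectrum in
$[1-\omega,1)$, and
\[
 \sB\sA=I-\sS^{2\nu}+\sS^\nu\mathsf C\sS^\nu .
\]
Thus $\sB\sA$ is uniformly bounded exactly when $\mathsf C$ is, that is, when
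$\norm{\tilde px}_\sA\lesssim\norm x_{\sA_c}$.  The last term in
\eqref{eq:transfer} is always $\lesssim\norm x_{\sA_c}$.  The minimum there is
the quotient norm on $\sV/U$, whose profile is $((\N_J+U)/U)$.  By
Lemma~\ref{lem:rules}(c), uniform boundedness of $\sB\sA$ is equivalent to the
first inclusion in \eqref{eq:cycle}.  Assume this inclusion.

For $0\le\lambda\le1$ we have
$1-\lambda\le1-\lambda^{2\nu}\le2\nu(1-\lambda)$ and
$(1-\lambda^\nu)^2\le\nu(1-\lambda)$.  The last inequality gives
$\norm{\mathsf C^{1/2}(I-\sS^\nu)v}_\sA^2\lesssim((I-\sS)v,v)_\sA$.  It follows
that $\sB\sA$ is comparable to $I-\sS+\mathsf C$, so
$\sB\asymp\sM^{-1}+\tilde p\sA_c^{-1}\tilde p^\top$.  By \eqref{eq:min},
\begin{align*}
 \norm v_{\sB^{-1}}^2
 &\asymp\min\{\norm y_\sM^2+\norm x_{\sA_c}^2:v=y+\tilde px\}\\
 &\asymp\min\{\norm y_\sM^2+\norm x_{\sA_c}^2+\norm{px+u}_\sA^2:
 v=y+px+u,\ u\in U\}.
\end{align*}
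To bound the second minimum by the first, take $u=\tilde px-px$.  For the
converse, put $u'=px+u-\tilde px\in U$ and write $v=(y+u')+\tilde px$.  By
\eqref{eq:smoother} and Lemma~\ref{lem:rules}(b,c),
$\norm{u'}_\sM\lesssim\norm{u'}_\sA\lesssim\norm{px+u}_\sA+\norm x_{\sA_c}$.

All maps in the second minimum are independent of $\bt$.  By
Lemma~\ref{lem:rules}(b,d), $\sB^{-1}$ has profile
\[
 F_J+\bigl(\N_J\cap(p\N_{c,J}+U)\bigr)=\N_J\cap(F_J+p\N_{c,J}+U).
\]
The equality uses $F_J\subseteq\N_J$, which follows from $\sA\preceq\sM$.  This
profile equals $(\N_J)$ exactly when the second inclusion in \eqref{eq:cycle}
holds.
\end{proof}

The smoother itself may therefore violate \eqref{eq:kernel}, provided the
corrected coarse kernel supplies the missing directions.

\section{Scott--Vogelius cycles with cellwise weights}\label{sec:sv}

Let $\T_0$ be an $n_0\times n_0$ grid on $\Omega=(0,1)^2$, cut into triangles by
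parallel diagonals.  Let $\T_l$ be its $l$th uniform refinement, and put
$h_l=2^{-l}/n_0$.  The space $\sV_l\subset H_0^1(\Omega)^2$ consists of the
continuous piecewise quadratic fields on the barycentric split of $\T_l$.  The
matrix $\sA_l$ represents
\[
 a(u,v)=2(\varepsilon(u),\varepsilon(v))+(\tau\dv u,\dv v),
\]
where $\varepsilon$ is the symmetric gradient and $\tau\ge0$ has an independent
constant value on each of the $m=2n_0^2$ triangles of $\T_0$.

Let $p_l$ be nodal interpolation, let $U_l$ consist of the fields in $\sV_l$
that vanish on all edges of $\T_{l-1}$, and let $\tilde p_l$ satisfy
\eqref{eq:transfer}.  For each vertex of $\T_l$, the macro-star space consists
of the fields supported in the triangles containing that vertex.  Let $P_l$ be
the exact additive preconditioner for these spaces, and set $\sM_l=4P_l$.  Every
triangle lies in three stars, so $\sA_l\preceq\frac34\sM_l$.  With
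$\tilde p_l^*$ the adjoint with respect to $a$, the W-cycle with coarsest level
$l_0$ has error operators
\begin{equation}
 \sE_{l_0}=0,\qquad
 \sE_l=\sS_l^\nu\bigl(I-\tilde p_l(I-\sE_{l-1}^2)\tilde p_l^*\bigr)\sS_l^\nu .
 \label{eq:wcycle}
\end{equation}

We write $\norm\cdot_0$ for the $L^2$ norm, $|\cdot|_r$ for the $H^r$ seminorm,
and $Q_j$ for averaging over the triangles of $\T_j$.  In this section $C$
denotes an absolute constant.  Korn's inequality gives $|v|_1\le\norm v_a$.  We
use three standard facts.
\begin{enumerate}
 \item[(F1)] Let $T\in\T_j$ with $j\le l$.  Every $g$ on $T$ that has mean zero
 and is piecewise affine on the split of $\T_l$ equals $\dv u$ for some
 $u\in\sV_l$ supported in $T$, with $|u|_1\le C\norm g_0$.  This is inf-sup
 stability on barycentric splits~\cite{GN}, combined with scaling.  It also
 holds on a fixed rectangle resolved by $\T_l$.
 \item[(F2)] A divergence-free field in $\sV_l$ equals $\curl\psi$ for a
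 Hsieh--Clough--Tocher function $\psi\in H_0^2(\Omega)$, and each nodal basis
 function of that space is supported in a macro-star~\cite[Sec.~2.1]{FMSW}.  By
 scaling, the nodal components satisfy
 $\sum_i|\psi_i|_2^2\le Ch_l^{-4}\norm\psi_0^2$.
 \item[(F3)] The normal quadratic bubble $b_e$ of an interior edge $e$ of
 $\T_j$, scaled to have unit flux through $e$, vanishes on the other edges of
 $\T_j$, lies in $\sV_l$ for all $l\ge j$, and has $|b_e|_1\le Ch_j^{-1}$.
\end{enumerate}

\subsection{Three local constructions}

For a triangle $T$, let $\widehat T$ be the union of the triangles of the same
mesh that touch it.  For $l\ge1$ define the seminorm
\begin{equation}
 \eta_l(v)^2=\sum_{T'\in\T_{l-1}}\ \min_{G\in\R^{2\times2}}
 \norm{\nabla v-G}_{0,\widehat{T'}}^2 .
 \label{eq:eta}
\end{equation}
For $j<l$ let $Z_{l,j}\supseteq U_l$ be the space of fields in $\sV_l$ with zero
flux through every edge of $\T_j$.

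\begin{lemma}[Transfer, approximation, and relaxation]\label{lem:local}
Let $l>j\ge0$.
\begin{enumerate}
 \item[(a)] For $x\in\sV_{l-1}$ there is $u\in U_l$ with
 $\dv(p_lx+u)=Q_{l-1}\dv x$.  The fields $p_lx-x$ and $\tilde p_lx-x$ vanish on
 the edges of $\T_{l-1}$, and $\norm{\tilde p_lx}_a\le C_p\norm x_a$ with an
 absolute $C_p\ge1$.
 \item[(b)] For $v\in\sV_l$ there is $x\in\sV_{l-1}$ with the same fluxes as $v$
 through the edges of $\T_{l-1}$, with $\dv x=Q_{l-1}\dv v$, and with
 $|v-x|_1\le C\eta_l(v)$.
 \item[(c)] Every $z\in Z_{l,j}$ satisfies
 $\norm z_{\sM_l}\le C4^{l-j}\norm z_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The trace of $x$ on an edge of $\T_{l-1}$ is quadratic, so $p_l$ reproduces
it.  Hence $Q_{l-1}\dv p_lx=Q_{l-1}\dv x$.  Since $p_l$ reproduces constants,
scaling gives $|p_lx|_1\le C|x|_1$.  Applying (F1) to $-(I-Q_{l-1})\dv p_lx$ on
each triangle gives $u$, with $|u|_1\le C|x|_1$.  As $\tau$ is constant on these
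triangles, $\norm{p_lx+u}_a\le C\norm x_a$.  Now use \eqref{eq:transfer}.

(b) The piecewise affine Scott--Zhang interpolant $w$ of $v$ on $\T_{l-1}$
vanishes on $\partial\Omega$.  Local stability and reproduction of affine
fields~\cite{ScottZhang} give $h_l^{-1}\norm{v-w}_0+|v-w|_1\le C\eta_l(v)$.  Add
the combination $b$ of bubbles (F3) that restores the fluxes of $v$.  The scaled
trace inequality gives $|b|_1\le C\eta_l(v)$.  Finally, use (F1) in $\sV_{l-1}$
to remove $(I-Q_{l-1})\dv(w+b)=(I-Q_{l-1})\dv b$.

(c) On each $T\in\T_j$ the mean of $\dv z$ is zero.  Let $u_T$ be its lift from
(F1).  Each Lagrange component of $u_T$ is supported both in $T$ and in a
macro-star of $\T_l$.  By the inverse and Friedrichs inequalities, the energies
of these components sum to at most
\[
 C(1+\tau|_T)h_l^{-2}\norm{u_T}_0^2\le C4^{l-j}(1+\tau|_T)\norm{\dv z}_{0,T}^2 .
\]
By (F2), $z-\sum_Tu_T=\curl\psi$ with $|\psi|_2\le C|z|_1$.  The flux of
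$\curl\psi$ through an edge is the difference of the values of $\psi$ at its
endpoints.  Thus $\psi$ vanishes at all vertices of $\T_j$, and
$\norm\psi_0\le Ch_j^2|\psi|_2$.  The divergence-free components $\curl\psi_i$
therefore have total energy at most $C16^{l-j}|z|_1^2$.  Each macro-star
receives a bounded number of components, so \eqref{eq:min} proves the claim.
\end{proof}

\subsection{Regularity of the relaxed error}

The usual W-cycle analysis uses elliptic regularity, which the jumps of $\tau$
put in question.  We replace it by a local compactness argument.  Only a bounded
number of weights meet any one patch, so the result does not depend on $m$.

\begin{lemma}[Uniform compactness]\label{lem:compact}
There is a sequence of absolute constants $\epsilon_k\to0$ with the following
property.  If $l>j\ge0$ and $v\in\sV_l$ is $a$-orthogonal to $Z_{l,j}$, then
$\eta_l(v)\le\epsilon_{l-j}|v|_1$.
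\end{lemma}

\begin{proof}
For $T\in\T_j$, let $\eta_{l,T}(v)^2$ be the part of \eqref{eq:eta} with
$T'\subset T$.  Always $\eta_{l,T}(v)\le C|v|_{1,\widehat T}$.  By bounded
overlap, it suffices to show that the best constant in this inequality, for
fields $v$ as in the statement, tends to zero as $l-j\to\infty$.

Suppose it does not.  Up to translation and dilation, there are finitely many
configurations of $T$, $\widehat T$, and $\widehat T\cap\partial\Omega$, and
both terms of $a$ scale alike.  We may therefore fix one configuration and find
fields $v_n$, weights $\tau_n$, and fine mesh sizes $\delta_n\to0$ such that
$|v_n|_{1,\widehat T}=1$ and $\eta_{l_n,T}(v_n)\ge c>0$.  If $T$ touches
$\partial\Omega$, then $v_n$ vanishes on a boundary edge of $\widehat T$.
Otherwise subtract from $v_n$ its mean on $\widehat T$.  Along a subsequence,
$v_n\to v$ weakly in $H^1(\widehat T)$ and strongly in $L^2(\widehat T)$, and
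the value of $\tau_n$ on each triangle of $\widehat T$ converges in
$[0,\infty]$.

Let $Q$ average over the triangles of $\widehat T$.  Put $g_n=(I-Q)\dv v_n$,
$g=(I-Q)\dv v$, and $\xi_n=\tau_ng_n$.  For a fine-level field $z$ that is
supported in $\widehat T$ and has zero flux through the coarse edges, we have
$Q\dv z=0$, and orthogonality reads
\begin{equation}
 2(\varepsilon(v_n),\varepsilon(z))+(\xi_n,\dv z)=0 .
 \label{eq:local}
\end{equation}
Choosing $\dv z=\xi_n$ by (F1) shows that $\norm{\xi_n}_{0,\widehat T}\le C$.

Fix a smooth $\chi$ with $0\le\chi\le1$ that equals one near $T$ and is
supported in a small neighborhood of $T$.  In both cases above, $\chi v_n$ and
$\chi v$ then belong to $H_0^1(\widehat T)^2$.  We claim that there are
admissible test fields $z_n$ with
\begin{equation}
 |z_n-\chi(v_n-v)|_{1,\widehat T}\to0 .
 \label{eq:test}
\end{equation}
On each fine element, $v_n$ is quadratic.  The $H^1$ error of the nodal
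interpolant of $\chi v_n$ there is thus at most
$C\delta_n^2|\chi v_n|_3\le C_\chi\delta_n^2\norm{v_n}_{H^2}
\le C_\chi'\delta_n\norm{v_n}_{H^1}$.  By density, $\chi v$ is an $H^1$ limit of
fine-level fields supported in $\widehat T$.  The difference of these two
approximations satisfies \eqref{eq:test} and tends weakly to zero.  Its fluxes
through the finitely many coarse edges inside $\widehat T$ therefore tend to
zero.  Removing them with the bubbles (F3) proves the claim.

Insert $z_n$ in \eqref{eq:local} and use \eqref{eq:test}.  The terms containing
$\nabla\chi$ tend to zero by strong $L^2$ convergence.  Weak convergence gives
$(\chi\varepsilon(v),\varepsilon(v_n-v))\to0$ and $\norm{Q\dv(v_n-v)}_0\to0$.
What remains is
\begin{equation}
 2\int\chi|\varepsilon(v_n-v)|^2+\int\chi\,\xi_n(g_n-g)\to0 .
 \label{eq:caccioppoli}
\end{equation}
On a triangle where $\tau_n$ stays bounded, the second integral equals
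$\tau_n\int\chi(g_n-g)^2+o(1)$.  On a triangle where $\tau_n\to\infty$, we have
$g_n=\xi_n/\tau_n\to0$ in $L^2$, so $g=0$ and the integral is $o(1)$.  Hence the
first integral in \eqref{eq:caccioppoli} tends to zero.  Korn's inequality in
$H_0^1(\widehat T)^2$ now gives $\chi(v_n-v)\to0$ in $H^1$, and so
$\eta_{l_n,T}(v_n-v)\to0$.  Approximating the fixed function $\nabla v$ in $L^2$
by continuous functions shows that $\eta_{l_n,T}(v)\to0$ as well.  This
contradicts $\eta_{l_n,T}(v_n)\ge c$.
\end{proof}

\subsection{Convergence of the cycles}

\begin{theorem}[Robust cycles for cellwise weights]\label{thm:sv}\leavevmode
\begin{enumerate}
 \item[(a)] For every fixed hierarchy and every $\nu\ge1$, the V-cycle with
 coarsest level $0$ is robust in all $2n_0^2$ weights.
 \item[(b)] For each $\theta\in(0,1)$ there are integers $k$ and $\nu_0$,
 depending only on $\theta$, such that the W-cycle with $l_0\ge k$ and
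 $\nu\ge\nu_0$ satisfies $\norm{\sE_l}_a\le\theta$ for all $l\ge l_0$, all
 $n_0$, and all weights.
 \item[(c)] If $n_0=2$ and $\tau$ is constant on each of the left and right
 halves of $\Omega$, then (b) also holds with $l_0=0$, after enlarging $\nu_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The space $\N_{l,J}$ consists of the fields that are divergence free on the
triangles indexed by $J$.  Lemma~\ref{lem:local}(c), applied on the ray
$t\mathbf1_J$, gives $Z_{l,l-1}\cap\N_{l,J}\subseteq F_{l,J}$.  This verifies
\eqref{eq:smoother}.  Lemma~\ref{lem:local}(a) gives the first inclusion in
\eqref{eq:cycle}.  For $v\in\N_{l,J}$, take $x$ from part (b) of the lemma and
then $u$ from part (a).  We have $x\in\N_{l-1,J}$ and
$v-p_lx-u\in Z_{l,l-1}\cap\N_{l,J}$, which gives the second inclusion.  Apply
Theorem~\ref{thm:cycle}.

(b) Let $l\ge k\ge1$, and write $Z=Z_{l,l-k}$ and $Q=Q_{l-1}$.  First suppose
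that $v\in\sV_l$ is $a$-orthogonal to $Z$.  Put $\eta=\eta_l(v)$ and
$g=(I-Q)\dv v$, so that $\norm g_0+\norm{(I-Q)\varepsilon(v)}_0\le C\eta$.  If
$y\in H_0^1(\Omega)^2$ vanishes on the edges of $\T_{l-1}$, then $Q\nabla y=0$,
and
\begin{equation}
 a(v,y)=2((I-Q)\varepsilon(v),\varepsilon(y))+(\tau g,\dv y).
 \label{eq:oscillation}
\end{equation}
By (F1), choose $y\in U_l\subseteq Z$ with $\dv y=g$ and $|y|_1\le C\eta$.  Then
\eqref{eq:oscillation} gives $\norm{\tau^{1/2}g}_0\le C\eta$.  This has two
consequences.  By Lemma~\ref{lem:local}(b), the $a$-orthogonal projection
$\Pi v$ of $v$ onto $\sV_{l-1}$ satisfies $\norm{v-\Pi v}_a\le C\eta$.  By
Lemma~\ref{lem:local}(a) and \eqref{eq:oscillation},
\[
 |a(\tilde p_l^*v-\Pi v,x)|=|a(v,\tilde p_lx-x)|\le C\eta\norm x_a
 \qquad(x\in\sV_{l-1}).
\]
Together with Lemma~\ref{lem:compact}, these bounds give
$\norm{v-\tilde p_l^*v}_a\le C\epsilon_k\norm v_a$.

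Now let $v=\sS_l^\nu e$ with $\norm e_a=1$, and let $z$ be the $a$-orthogonal
projection of $v$ onto $Z$.  The spectrum of $\sS_l$ lies in $[0,1]$, so
$\norm v_a\le1$ and
\[
 \norm{\sA_lv}_{\sM_l^{-1}}^2=a\bigl((I-\sS_l)\sS_l^{2\nu}e,e\bigr)
 \le\frac1{2\nu}.
\]
Since $\norm z_a^2=a(v,z)\le\norm{\sA_lv}_{\sM_l^{-1}}\norm z_{\sM_l}$,
Lemma~\ref{lem:local}(c) gives $\norm z_a\le C4^k\nu^{-1/2}$.  Applying the
preceding paragraph to $v-z$ yields
$\norm{v-\tilde p_l^*v}_a\le C(\epsilon_k+4^k\nu^{-1/2})$.  The two-grid
operator $\sE_l'=\sS_l^\nu(I-\tilde p_l\tilde p_l^*)\sS_l^\nu$ is self-adjoint,
and $a(\sE_l'e,e)=\norm v_a^2-\norm{\tilde p_l^*v}_a^2$.  Consequently,
\[
 \norm{\sE_l'}_a\le C(\epsilon_k+4^k\nu^{-1/2}).
\]
We may assume that $\theta\le1/(2C_p^2)$.  Choose first $k$ and then $\nu_0$ so
that this bound is at most $\theta/2$.  By \eqref{eq:wcycle},
$\norm{\sE_l}_a\le\norm{\sE_l'}_a+C_p^2\norm{\sE_{l-1}}_a^2$, and induction
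gives $\norm{\sE_l}_a\le\theta$.

(c) We check \eqref{eq:kernel} for the macro-stars and the two penalties.  The
kernel of both penalties is decomposed by (F2).  If $v$ is divergence free on
one half, then $\dv v$ has mean zero on the other.  By (F1), $v$ is the sum of a
divergence-free field and a field supported in that other half, and the Lagrange
components of the latter vanish on the first half.  Thus \eqref{eq:kernel}
holds.  By Corollary~\ref{cor:uniform}, there is $c>0$ with
$\norm{\sS_l}_a\le1-c$ for all weights and the finitely many levels
$1\le l\le k$.  On these levels
$\norm{\sE_l'}_a\le C_p^2(1-c)^{2\nu}\le\theta/2$ for large $\nu$, so the
induction can start at level $0$.
\end{proof}

Parts (a) and (b) include the three-strip partition of~\cite{B}, for which the
macro-stars alone were reported to fail a kernel test; the relaxation needs no
enrichment.  Part (c) concerns the hierarchy, partition, and transfer of the
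two-region experiment in that paper.

\section{Conclusion}\label{sec:conclusion}

The joint kernels determine much more than finiteness of the worst condition
number.  Their parameter-free stable-decomposition constants give its size up to
the overlap and a sharp inf-sup factor, for any dimension and any number of
penalties.  Their position relative to the assembled local kernels gives the
order of each eigenvalue, and pencils on the corresponding blocks give the
leading coefficients.  The same subspaces decide the robustness of inexact,
multiplicative, and multilevel methods.

\paragraph{Limitations and future work}
The constants in Section~\ref{sec:spectrum} and Theorem~\ref{thm:cycle} may
depend on the discretization.  Theorem~\ref{thm:sv} is proved for uniform planar
meshes and stationary damped relaxation.  Its thresholds $k$ and $\nu_0$ come
from a compactness argument and are not explicit, so it does not cover the
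two-step Chebyshev smoother used in the experiments of~\cite{B}.  Explicit
thresholds, three space dimensions, and level-independent V-cycle bounds for
independent weights are not obtained here.

\end{document}
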